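# Optimality conditions via weak subdifferentials under equivalent norms: a characterization and an independence result

Claude

*Autonomous unpublished manuscript*

**Abstract:** A norm on a real Banach space is called supporting if every nonempty closed proper subset has a nontrivial local augmented normal at some point. We show that these are exactly the norms for which the weak subdifferential optimality condition has nontrivial solutions, locally and after small perturbations, in all Lipschitz problems whose constraint is active to first order. We characterize the spaces that have an equivalent supporting norm. They include all separable spaces and $\ell_\infty$. If $\mathfrak b=\aleph_1$, in particular under the continuum hypothesis, there is a $C(K)$ space of density $\aleph_1$ with no such norm. Together with a theorem of Todorcevic, this shows that whether every $C(K)$ space of density $\aleph_1$ has one is independent of ZFC.

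**Key words:** Supporting cone, weak subdifferential, augmented normal cone, renorming, independence

## 1. Introduction

A dual optimality condition for a nonconvex problem carries information only when the feasible set has nontrivial normals. For Fréchet normals the relevant spaces are known: points with a nonzero normal are dense in the boundary of every closed set exactly in Asplund spaces [5, 15].

The weak subdifferential of Azimov and Gasimov [1] uses supporting cones in place of supporting hyperplanes. Kasimbeyli and Mammadov [12] combined it with augmented normal cones to obtain optimality conditions in Euclidean space. Hassani, Mammadov, and Jamshidi [10] studied these conditions in reflexive spaces, assuming that the $\sigma$-supporting cone of the feasible set is nontrivial. They suggested that reflexivity could be relaxed in their separation theorem and illustrated this in $C[0,1]$.

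All these notions depend on the norm. García-Castaño and Melguizo-Padial [8] proved that the cones involved can be made arbitrarily narrow around every direction exactly when every unit vector is a denting point of the unit ball. An optimization problem, however, does not change when the norm is replaced by an equivalent one. The scope of the method therefore depends on the following question: *does every Banach space have an equivalent norm in which the theory is nontrivial for all closed sets?*

In this paper we characterize the suitable norms (Theorem 3.4) and the spaces that admit them (Theorem 4.1). The usual norm of $C[0,1]$ is not suitable, but every separable space, and many nonseparable ones, can be renormed. The main result, Theorem 5.1, gives a $C(K)$ space for which no equivalent norm works, assuming $\mathfrak b=\aleph_1$. It follows that ZFC does not decide the question for $C(K)$ spaces of density $\aleph_1$.

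The closest earlier independence result concerns renorming with the Mazur intersection property [2, 11]. Its negative half uses Kunen's space, which is Asplund, so that all its norms are suitable in our sense. Our example starts from a construction of Todorcevic [17, Chapter 2]. We replace its points by Cantor sets and cut holes in the neighbourhoods. The holes are topologically widespread, but can be made small for any given measure.

Section 2 contains the definitions and the quoted results. Section 3 treats a fixed norm, and Section 4 treats equivalent norms. The counterexample and the independence result are in Section 5.

## 2. Notations

Throughout, $X$ is a nonzero real Banach space with closed unit ball $\mathbf B$ and unit sphere $\mathbf U$. The corresponding sets in $X^*$ are $\mathbf B^*$ and $\mathbf U^*$. The density $\operatorname{dens}X$ is the least cardinality of a dense subset of $X$.

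Let $\bar x\in\Omega\subset X$. The set $\Omega$ has a *conic gap* at $\bar x$ if the cone generated by $\Omega-\bar x$ is not dense in $X$. As in [10], put

$$\sigma_\Omega(x^*;\bar x)=\sup_{x\in\Omega\setminus\{\bar x\}}\frac{\langle x^*,x-\bar x\rangle}{\|x-\bar x\|},$$

with $\sup\emptyset=-\infty$. The weak subdifferential and the augmented normal cone are

$$\partial^w_\Omega f(\bar x)=\{(x^*,\alpha):\ f(x)-f(\bar x)\ge\langle x^*,x-\bar x\rangle+\alpha\|x-\bar x\|\ \ \forall x\in\Omega\},$$

$$N^A(\bar x;\Omega)=\{(x^*,\alpha):\ \langle x^*,x-\bar x\rangle+\alpha\|x-\bar x\|\le0\ \ \forall x\in\Omega\}.$$

A *nontrivial solution* of the optimality condition

$$(0,0)\in\partial^w_\Omega f(\bar x)+N^A(\bar x;\Omega)$$

is a pair $(x^*,\alpha)\in\partial^w_\Omega f(\bar x)$ with $(-x^*,-\alpha)\in N^A(\bar x;\Omega)$ and $0\le\alpha<\|x^*\|$.

**Definition 2.1** *A point $\bar x\in\Omega$ is a $\sigma$-support point of $\Omega$ if $\sigma_{\Omega\cap V}(x^*;\bar x)<1$ for some $x^*\in\mathbf U^*$ and some neighbourhood $V$ of $\bar x$. The norm is supporting if every nonempty closed set $\Omega\neq X$ has a $\sigma$-support point.*

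Localization is necessary here, since the complement of an open Euclidean disc has no conic gap at any point.

A *slice* of a bounded set $A\subset X$ is a nonempty set of the form $\{x\in A:\langle z^*,x\rangle>r\}$. A *portion* of a set $P\subset X^*$ is a nonempty relatively weak\* open subset of $P$. We write $\mathcal P(X)$ for the family of weak\* compact subsets of $X^*$ that contain a nonzero element.

**Definition 2.2** *A bounded set $A\subset X$ detects $P\in\mathcal P(X)$ if there are a slice $S$ of $A$, a portion $W$ of $P$, and $\delta>0$ such that $\langle m,x\rangle\ge\delta$ for all $m\in W$ and $x\in S$.*

A *biorthogonal system* is a family $(x_\gamma,x_\gamma^*)$ in $X\times X^*$ with $\langle x_\gamma^*,x_\gamma\rangle=1$ and $\langle x_\gamma^*,x_\beta\rangle=0$ for $\beta\ne\gamma$. The cardinal $\mathfrak b$ is the least size of a subset of $\mathbb N^{\mathbb N}$ that is unbounded under eventual domination. The continuum hypothesis implies $\mathfrak b=\aleph_1$.

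We shall use three known results.

**Proposition 2.3** [4] *Let $\Phi$ be continuous and bounded below on a complete metric space $(E,d)$. For every $w_0\in E$ and $\eta>0$ there is $w\in E$ such that $\Phi(w)+\eta d(w,w_0)\le\Phi(w_0)$ and $\Phi(w')\ge\Phi(w)-\eta d(w',w)$ for all $w'\in E$.*

**Proposition 2.4** [16] *A Banach space is Asplund if and only if every nonempty bounded subset of its dual has portions of arbitrarily small diameter.*

**Proposition 2.5** [18] *Under Martin's axiom and the negation of the continuum hypothesis, every $C(K)$ space of density $\aleph_1$ has an uncountable biorthogonal system. Under Martin's Maximum, so does every Banach space of density $\aleph_1$.*

## 3. Optimality conditions for a fixed norm

In this section we describe supporting norms in terms of the dual space. We first express detection by means of dual balls.

**Lemma 3.1** *Let $G\subset X$ have closed convex hull $\mathbf B$, and let $P\in\mathcal P(X)$. Then $G$ detects $P$ if and only if some portion of $P$ lies in a ball $z^*+c\mathbf B^*$ with $0\le c<\|z^*\|$. In particular, $G$ and $\mathbf B$ detect the same sets.*

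**Proof:** If a portion lies in such a ball, its elements are at least $(\|z^*\|-c)/2$ on the slice $\{x\in G:\langle z^*,x\rangle>(\|z^*\|+c)/2\}$.

Conversely, let the elements of a portion $W$ be at least $\delta>0$ on the slice $\{x\in G:\langle z^*,x\rangle>r\}$. Then $r<\|z^*\|$. With $L=\sup_{m\in P}\|m\|$ we have, for $m\in W$ and $t>0$,

$$\|tz^*-m\|=\sup_{x\in G}\langle tz^*-m,x\rangle\le\max\{t\|z^*\|-\delta,\ tr+L\}.$$

For large $t$ the right side equals $\|tz^*\|-\delta$. □

The next lemma produces weak subgradients. Its proof combines the slice argument of Namioka and Phelps [16] with an idea of Fitzpatrick [6] on extremal directional derivatives.

**Lemma 3.2** *Suppose that $\mathbf B$ detects every member of $\mathcal P(X)$. Let $f$ be Lipschitz and nonconstant on an open convex set $G$. Then there are $x\in G$, a neighbourhood $V\subset G$ of $x$, and $(z^*,-c)\in\partial_V^wf(x)$ with $0\le c<\|z^*\|$.*

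**Proof:** Let $L$ be a Lipschitz constant of $f$ and put

$$p(v)=\sup\Big\{\frac{f(x+tv)-f(x)}t:\ t>0,\ \ x,\,x+tv\in G\Big\}.$$

This function is positively homogeneous and $|p(v)|\le L\|v\|$. It is subadditive, because a segment in $G$ with direction $v+w$ can be replaced by a fine zigzag in $G$ with directions $v$ and $w$. Hence $p$ is the support function of a weak\* compact convex set $M\subset L\mathbf B^*$. Since $f$ is nonconstant, $M\ne\{0\}$.

Let $P$ be the weak\* closure of the set of extreme points of $M$. By Lemma 3.1 there is a weak\* open set $O$ with

$$\emptyset\ne O\cap P\subset D:=z^*+c_0\mathbf B^*,\qquad c_0<\|z^*\|.$$

Fix $\eta>0$ with $c:=c_0+2\eta<\|z^*\|$. We claim that, for some $h\in X$ and $\delta>0$,

$$\{m\in M:\langle m,h\rangle>p(h)-\delta\}\subset D+\eta\mathbf B^*.\tag{3.1}$$

If $P\subset O$, then $M\subset D$ and the claim is clear. Otherwise let $M_0=M\cap D$, and let $M_1$ be the weak\* closed convex hull of $P\setminus O$. The Krein–Milman theorem gives $M=\operatorname{co}(M_0\cup M_1)$. The set $O$ contains an extreme point $\bar m$ of $M$, and $\bar m\notin M_1$ by Milman's theorem.

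Choose $\lambda\in(0,1)$ with $2L\lambda\le\eta$. The weak\* compact convex set

$$M'=\{(1-t)m_0+tm_1:\ m_0\in M_0,\ m_1\in M_1,\ \lambda\le t\le1\}$$

does not contain the extreme point $\bar m$. Separation gives $h\in X$ with $\delta:=p(h)-\max_{m\in M'}\langle m,h\rangle>0$. Every point of $M\setminus M'$ is within $2L\lambda$ of $M_0$, which proves (3.1).

Put $\tau=\delta/(3L)$. If $\|v\|\le\tau$, a maximizer $m$ of $\langle\cdot,h-v\rangle$ on $M$ satisfies $\langle m,h\rangle\ge p(h)-2L\tau$. Therefore (3.1) gives

$$p(h-v)\le p(h)-\langle z^*,v\rangle+(c_0+\eta)\|v\|.\tag{3.2}$$

A Lipschitz function on a segment is the integral of its derivative. Hence there is $x\in G$ at which $f'(x;h)$ exists and exceeds $p(h)-\eta\tau$. For small $u\ne0$ and $t=\|u\|/\tau$, this and (3.2) yield

$$f(x+th)-f(x)\ge tp(h)-\eta\|u\|,$$

$$f(x+th)-f(x+u)\le p(th-u)\le tp(h)-\langle z^*,u\rangle+(c_0+\eta)\|u\|.$$

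Subtracting, we obtain $f(x+u)-f(x)\ge\langle z^*,u\rangle-c\|u\|$. □

For the converse we attach a closed set to each $P\in\mathcal P(X)$. Choose $e\in X$ such that $W_0=\{m\in P:\langle m,e\rangle>1\}$ is nonempty, and put

$$q(x)=\inf_{m\in W_0}\langle m,x\rangle,\qquad \Omega_P=\{x\in X:q(x)\le0\}.\tag{3.3}$$

This closed cone does not depend on the norm. Its complement $C$ is an open convex cone containing $e$. At a boundary point $x$ we have $q(x)=0$, so $x+C\subset C$. Thus $\Omega_P$ has a conic gap at every boundary point.

**Lemma 3.3** *If $\Omega_P$ has a $\sigma$-support point, then $\mathbf B$ detects $P$.*

**Proof:** There are $x\in\Omega_P$, $z^*\in\mathbf U^*$, $c\in(0,1)$, and $r>0$ such that $\langle z^*,y-x\rangle\le c\|y-x\|$ whenever $y\in\Omega_P$ and $\|y-x\|\le2r$. Put $\delta=(1-c)/(8\|e\|)$ and

$$S=\{u\in\mathbf B:\langle z^*,u\rangle>(1+c)/2\},\qquad W=\{m\in W_0:\langle m,x\rangle<r\delta\}.$$

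Since $q(x)\le0$, the set $W$ is a portion of $P$. For $u\in S$, the vector $w=u-2\delta e$ satisfies $\|w\|\le2$ and $\langle z^*,w\rangle>c\|w\|$. Hence $q(x+rw)>0$. For $m\in W$ it follows that $\langle m,w\rangle>-\delta$, and so $\langle m,u\rangle>\delta$. □

We can now relate supporting norms to the optimality condition. Assumption (3.4) below says that the constraint is active to first order.

**Theorem 3.4** *The following statements are equivalent.*

*(a) The norm of $X$ is supporting.*

*(b) The $\sigma$-support points of every closed set are dense in its boundary.*

*(c) $\mathbf B$ detects every member of $\mathcal P(X)$.*

*(d) Let $f:X\to\mathbb R$ be Lipschitz, let $\bar x$ minimize $f$ over a closed set $\Omega$, and let*

$$\liminf_{x\to\bar x,\ x\in X}\frac{f(x)-f(\bar x)}{\|x-\bar x\|}<0.\tag{3.4}$$

*Then for every $\epsilon>0$ there are $y\in\Omega$ and $u\in X$ with $\|y-\bar x\|<\epsilon$ and $\|u\|<\epsilon$, a convex $\epsilon$-Lipschitz function $\varphi$, and a neighbourhood $V$ of $y$ such that $y$ minimizes $\tilde f=f(\cdot+u)+\varphi$ over $\Omega$ and*

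$$(0,0)\in\partial^w_{\Omega\cap V}\tilde f(y)+N^A(y;\Omega\cap V)\tag{3.5}$$

*has a nontrivial solution.*

**Proof:** A nonempty closed proper subset has a boundary point, so (b) implies (a). By Lemma 3.3, (a) implies (c).

Assume (c). In proving (d) we may suppose that the lower limit in (3.4) is less than $-\epsilon$. Let $L$ be a Lipschitz constant of $g=f+\frac\epsilon2\|\cdot-\bar x\|$, and put

$$v(u)=\inf_{y\in\Omega}g(y+u).$$

This function is $L$-Lipschitz and $v(0)=f(\bar x)$. By (3.4), $v(u)<v(0)$ for some arbitrarily small $u$.

Fix $\rho>0$ with $(4L/\epsilon+1)\rho<\epsilon$. Lemma 3.2, applied on the open ball of radius $\rho$, gives $u_0$, $r>0$, and $0\le c<\|z^*\|$ such that $\|u_0\|+r<\rho$ and

$$\Phi(y,u):=g(y+u)-\langle z^*,u-u_0\rangle+c\|u-u_0\|\ge v(u_0)$$

on $E=\Omega\times(u_0+r\mathbf B)$. Choose $\eta\in(0,\epsilon/4)$ with $c':=c+2\eta<\|z^*\|$, and $y_0\in\Omega$ with $g(y_0+u_0)<v(u_0)+\eta r/2$. Then

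$$\tfrac\epsilon2\|y_0-\bar x\|\le g(y_0)-f(\bar x)\le2L\rho+\eta r/2.$$

Proposition 2.3 gives $(y,u)\in E$ with $\|y-y_0\|+\|u-u_0\|\le r/2$ and

$$\Phi(y',u')\ge\Phi(y,u)-\eta(\|y'-y\|+\|u'-u\|),\quad\forall(y',u')\in E.\tag{3.6}$$

By the choice of $\rho$ we have $\|y-\bar x\|<\epsilon$ and $\|u\|<\epsilon$.

Let $V=y+\frac r2\mathbf B$. Taking $u'=u-(y'-y)$ in (3.6) gives

$$\langle z^*,y'-y\rangle+c'\|y'-y\|\ge0,\quad\forall y'\in\Omega\cap V.$$

Thus $(-z^*,-c')\in N^A(y;\Omega\cap V)$. Next put $\varphi=\frac\epsilon2\|\cdot+u-\bar x\|+2\eta\|\cdot-y\|$. Taking $u'=u$ in (3.6) gives

$$\tilde f(y')-\tilde f(y)\ge\eta\|y'-y\|,\quad\forall y'\in\Omega.$$

Hence $y$ is a minimizer, and $(tz^*,tc')$ with $t=\eta/(2\|z^*\|)$ is a nontrivial solution of (3.5). This proves (d).

Finally assume (d). Let $x_0$ be a boundary point of a closed set $\Omega$, and take $a\notin\Omega$ close to $x_0$. Proposition 2.3 gives $\bar x\in\Omega$ with $\|\bar x-a\|\le\|x_0-a\|$ that minimizes $f=\|\cdot-a\|+\frac12\|\cdot-\bar x\|$ over $\Omega$. Moving from $\bar x$ towards $a$ shows that (3.4) holds. The points $y$ supplied by (d) are $\sigma$-support points, and (b) follows. □

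**Example 3.5** *Every equivalent norm on an Asplund space, in particular on a reflexive space, is supporting.* Indeed, each $P\in\mathcal P(X)$ has a portion on which $\|m\|>\delta$ for some $\delta>0$. By Proposition 2.4 it has a smaller portion of diameter less than $\delta$, and Lemma 3.1 applies.

*The maximum norm of $C[0,1]$ is not supporting.* Let $P$ be the set of Dirac measures. Given a measure $z^*$, every portion of $P$ contains a measure $m$ singular to $z^*$, and then $\|z^*-m\|>\|z^*\|$. By Lemmas 3.1 and 3.3, with $e\equiv2$, the set $\{x:\min_t x(t)\le0\}$ has no $\sigma$-support point.

For separable spaces the criterion becomes the ball-covering property [3] of the dual space, which is studied in [14].

**Corollary 3.6** *The norm of a separable space is supporting if and only if $\mathbf U^*$ is covered by countably many closed balls that miss the origin.*

**Proof:** Given such a covering, enlarge the radii slightly and take positive rational multiples of the balls. This covers $X^*\setminus\{0\}$ by countably many closed balls that miss the origin. They are weak\* closed, so Baire's theorem in the locally compact space $P\setminus\{0\}$ gives a portion of $P$ inside one of them.

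Conversely, let $O$ be the union of all portions of $\mathbf B^*$ that have a countable covering of this kind. Since $(\mathbf B^*,w^*)$ is second countable, $O$ has one too. No portion of the compact set $\mathbf B^*\setminus O$ lies in a ball that misses the origin, since otherwise $O$ could be enlarged. If the norm is supporting, this forces $\mathbf B^*\setminus O\subset\{0\}$. □

## 4. Equivalent supporting norms

We now allow the norm to vary. The next theorem shows that countably many arbitrary bounded sets can do the work of the unit ball.

**Theorem 4.1** *The following statements are equivalent.*

*(i) $X$ has an equivalent supporting norm.*

*(ii) Every equivalent norm on $X$ is a limit of equivalent supporting norms, uniformly on bounded sets.*

*(iii) There is a sequence of equivalent norms such that every nonempty closed proper subset of $X$ has a $\sigma$-support point for at least one of them.*

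*(iv) There is a sequence of bounded sets $A_n\subset X$ such that every member of $\mathcal P(X)$ is detected by some $A_n$.*

**Proof:** Clearly (ii) implies (i), and (i) implies (iii). By Lemma 3.3, the unit balls of the norms in (iii) satisfy (iv). It remains to derive (ii) from (iv). By Example 3.5 we may assume $\dim X\ge2$.

Let $\|\cdot\|$ be any equivalent norm and let $0<\epsilon<1$. Choose a biorthogonal system $(e_i,e_i^*)_{i=1,2}$ with $\|e_1\|=\|e_2\|=\|e_1^*\|=1$. Let

$$Rx=\langle e_1^*,x\rangle e_1+\langle e_2^*,x\rangle e_2,\qquad Q=I-R,\qquad E=R(X).$$

We first arrange that the detecting slices are defined by functionals of the form $z^*\circ Q$. Replace the sets $A_n$ by all nonempty sets $A_n\cap R^{-1}(O)$, where $O$ runs through a countable base of the plane $E$. To see that this suffices, let $S=\{x\in A_n:\langle z^*,x\rangle>r\}$ and $x_0\in S$. Put $\kappa=(\langle z^*,x_0\rangle-r)/2$, and choose $O\ni Rx_0$ on which $z^*$ oscillates by less than $\kappa$. Then $S$ contains the slice

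$$\{x\in A_n\cap R^{-1}(O):\ \langle z^*,Qx\rangle>\langle z^*,Qx_0\rangle-\kappa\}.$$

Enumerate the new sets as $A_2,A_3,\dots$, and put $A_0=A_1=\{0\}$.

Next we attach small copies of these sets to the unit ball. Take $s\in(0,1/2)$ with $2s\|e_2^*\|<\epsilon$. Put $s_n=2^{-n}s$, choose $\eta_n>0$ with $\eta_nQ(A_n)\subset\epsilon\mathbf B$, and define

$$v_n=(1+\epsilon-\epsilon s_n^2)e_1+\epsilon s_ne_2,\qquad F_n=v_n+\eta_nQ(A_n),$$

$$G=\mathbf B\cup\bigcup_n\big(F_n\cup(-F_n)\big).$$

The closed convex hull of $G$ lies between $\mathbf B$ and $(1+3\epsilon)\mathbf B$ and is the unit ball of an equivalent norm. By Lemma 3.1 and Theorem 3.4, it is enough to show that $G$ detects every $P\in\mathcal P(X)$.

On $F_k$ the functional $\ell_n=e_1^*+2s_ne_2^*$ has the constant value

$$\lambda_n-\epsilon(s_k-s_n)^2,\qquad\text{where }\lambda_n=1+\epsilon+\epsilon s_n^2.$$

It is negative on $-F_k$ and at most $1+\epsilon$ on $\mathbf B$. Thus $\ell_n=\lambda_n$ on $F_n$, while $\ell_n\le\lambda_n-\epsilon s_n^2/4$ on $G\setminus F_n$. For any $z^*$ and $r$, and all large $t$, it follows that

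$$\{x\in F_n:\langle z^*,x\rangle>r\}=\{x\in G:\langle z^*+t\ell_n,x\rangle>r+t\lambda_n\}.$$

So every slice of $F_n$ is a slice of $G$. In particular, each of the points $\pm v_0,\pm v_1$ forms a slice of $G$.

The vectors $v_0,v_1$ span $E$. If some element of $P$ does not vanish on $E$, it is positive at one of these four points, and $G$ detects $P$.

Suppose that all elements of $P$ vanish on $E$. Take a slice $S$ of some $A_n$, defined by a functional $z^*\circ Q$, on which the elements of a portion $W$ of $P$ are at least $\delta>0$. Then $v_n+\eta_nQ(S)$ is a slice of $F_n$, and

$$\langle m,v_n+\eta_nQx\rangle=\eta_n\langle m,x\rangle\ge\eta_n\delta,\quad\forall m\in W,\ x\in S.$$

Again $G$ detects $P$. □

The theorem applies to a large class of spaces. The perturbation of a biorthogonal system used in case (1) below is a familiar device in renorming theory; compare [9, 11].

**Corollary 4.2** *The space $X$ has an equivalent supporting norm in each of the following cases.*

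1. *$X$ has a biorthogonal system of cardinality $\operatorname{dens}X$.*
2. *Some bounded linear operator from an Asplund space into $X$ has dense range.*
3. *$X$ is the closed linear span of countably many closed subspaces that have equivalent supporting norms.*
4. *For some closed subspace $Y$, both $Y$ and $X/Y$ have equivalent supporting norms.*

*In particular, this holds for all separable spaces, for $\ell_\infty$, and for $L_\infty[0,1]$.*

**Proof:** In each case we verify (iv).

(1) Normalize the system so that $\|x_\gamma^*\|=1$, and let $(d_\gamma)$ be dense in $\mathbf B$. Consider the sets

$$\{x_\gamma+jd_\gamma/3:\ \|x_\gamma\|\le n\},\qquad j\in\{0,1\},\ n\in\mathbb N,$$

and their negatives. Each point of each set is a slice of that set, cut off by $\pm x_\gamma^*$ at the level $1/2$. These points span a dense subspace, so every nonzero functional is positive at one of them.

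(2) Let $T$ be the operator and let $A$ be the image of the unit ball. Since $T^*$ is injective, each $P\in\mathcal P(X)$ has a portion on which $\|T^*m\|>2\delta$ for some $\delta>0$. Proposition 2.4 gives a smaller portion $W$ with $\operatorname{diam}T^*(W)<\delta$. Fix $m_0\in W$. All elements of $W$ are at least $\delta$ on the slice $\{x\in A:\langle m_0,x\rangle>2\delta\}$.

(3) The restriction of $P$ to one of the subspaces contains a nonzero element. It is detected by the unit ball of a supporting norm on that subspace. By the Hahn–Banach theorem, this ball also detects $P$.

(4) If $P\not\subset Y^\perp$, argue as in (3). Otherwise $P\in\mathcal P(X/Y)$. It is then detected by any bounded subset of $X$ that the quotient map sends onto the unit ball of a supporting norm.

Finally, every infinite dimensional space has an infinite biorthogonal system. The spaces $\ell_\infty$ and $L_\infty[0,1]$ have density $2^{\aleph_0}$ and contain $\ell_1(2^{\aleph_0})$. □

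## 5. A space with no equivalent supporting norm

By Corollary 4.2, the smallest possible density of a counterexample is $\aleph_1$. The next theorem gives one of this density.

**Theorem 5.1** *Assume $\mathfrak b=\aleph_1$. There is a compact Hausdorff space $K$ with $\operatorname{dens}C(K)=\aleph_1$ such that $C(K)$ has no equivalent supporting norm.*

*Moreover, for every sequence of equivalent norms on $C(K)$ there is a nonempty closed cone, with nonempty convex complement, that has a conic gap at every boundary point and has no $\sigma$-support point for any of these norms.*

We prepare the proof with two lemmas. Since $\mathfrak b=\aleph_1$, there is an unbounded family $(a_\beta)_{\beta<\omega_1}$ of increasing functions on $\mathbb N=\{0,1,\dots\}$ such that $a_\alpha(m)<a_\beta(m)$ for all large $m$ whenever $\alpha<\beta$. Every uncountable subfamily is cofinal and hence unbounded.

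Fix also injections $\pi_\beta:\beta\to\mathbb N$ such that, for $\alpha<\beta$, the restriction $\pi_\beta|_\alpha$ differs from $\pi_\alpha$ at finitely many points. These exist by the usual construction of an Aronszajn tree [13, Chapter II]. For each $\lambda<\omega_1$ there are then only countably many restrictions $\pi_\beta|_\lambda$ with $\beta\ge\lambda$. Put

$$d(\alpha,\beta)=\min\{m:a_\alpha(m)\ne a_\beta(m)\},\qquad d(\beta,\beta)=\infty,$$

$$H(\beta)=\{\alpha<\beta:\ \pi_\beta(\alpha)\le a_\beta(d(\alpha,\beta))\}.$$

For each $m$, only finitely many $\alpha\in H(\beta)$ satisfy $d(\alpha,\beta)=m$.

The sets $H(\beta)$ and the argument of the next lemma are due to Todorcevic [17]. We give the proof because we need the last assertion in (5.1).

**Lemma 5.2** *Let $\mathcal F$ be an uncountable family of pairwise disjoint increasing $n$-tuples of countable ordinals, and let $k\in\mathbb N$. There are a tuple $(\gamma_i)\in\mathcal F$, a sequence of tuples $(\beta_i^l)\in\mathcal F$, and integers $m_i\ge k$ such that, for $i=1,\dots,n$,*

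$$\gamma_i\in H(\beta_i^l)\ \text{ and }\ d(\gamma_i,\beta_i^l)=m_i\ \text{ for all }l,\qquad \lim_{l\to\infty}a_{\beta_i^l}(m_i)=\infty.\tag{5.1}$$

**Proof:** Passing to an uncountable subfamily, assume that the restrictions $a_{\beta_i}|_k$ do not depend on the tuple. Assume also that, for a fixed $k'$, all tuples satisfy $a_{\beta_1}(m)\le a_{\beta_i}(m)$ for all $i$ and all $m\ge k'$.

Regard $\mathcal F$ as a subset of $(\mathbb N^{\mathbb N})^n$. Choose a countable dense subfamily $\mathcal D$, and $\lambda<\omega_1$ above all its entries. There is an uncountable family $\mathcal E\subset\mathcal F$ of tuples above $\lambda$ for which the restrictions $\pi_{\beta_i}|_\lambda$ do not depend on the tuple.

The functions $a_{\beta_1}$ arising from $\mathcal E$ form an unbounded family. Hence their values are unbounded at some $m$, and by monotonicity we may take $m\ge k'$. Choose tuples $(\beta_i^l)\in\mathcal E$ with $a_{\beta_1^l}(m)\to\infty$. Then $a_{\beta_i^l}(m)\to\infty$ for every $i$.

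After passing to a subsequence, each sequence $(a_{\beta_i^l}(j))_l$ with $j\le m$ is constant or tends to infinity. Let $m_i$ be the least $j$ for which it tends to infinity. Then $m_i\ge k$. By density there is $(\gamma_i)\in\mathcal D$ with $a_{\gamma_i}|_{m_i}=a_{\beta_i^l}|_{m_i}$ for all $i$ and $l$.

For large $l$, the number $a_{\beta_i^l}(m_i)$ exceeds both $a_{\gamma_i}(m_i)$ and $\pi_{\beta_i^l}(\gamma_i)$, neither of which depends on $l$. Discarding finitely many $l$ gives (5.1). □

We now construct the space. Let $\Delta=\{0,1\}^{\mathbb N}$ and define the *holes*

$$J(m,l)=\{t\in\Delta:\ t(j)=0\text{ for }m\le j<m+l,\ \ t(m+l)=1\}.$$

For fixed $m$ these clopen sets are pairwise disjoint. Each of them meets every cylinder determined by coordinates smaller than $m$.

Let $L=\omega_1\times\Delta$, and call $\{\beta\}\times\Delta$ the *fibre* over $\beta$. The injection $(\beta,t)\mapsto(a_\beta,t)$ into $\mathbb N^{\mathbb N}\times\Delta$ induces a separable metrizable topology $\tau_0$ on $L$. The sets

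$$Z_\beta^m=\{\gamma:d(\gamma,\beta)\ge m\}\times\Delta,$$

$$R_\beta^m=\{\gamma:d(\gamma,\beta)=m\}\times\big(\Delta\setminus J(m,a_\beta(m))\big)$$

are $\tau_0$-clopen. Define recursively

$$K_\beta=(\{\beta\}\times\Delta)\ \cup\bigcup_{\alpha\in H(\beta)}\big(K_\alpha\cap R_\beta^{d(\alpha,\beta)}\big).\tag{5.2}$$

Then $K_\beta\subset[0,\beta]\times\Delta$. If $\alpha\in H(\beta)$ and $m=d(\alpha,\beta)$, then

$$(\alpha,t)\in K_\beta\iff t\notin J(m,a_\beta(m)).\tag{5.3}$$

Give $L$ the topology generated by $\tau_0$ and the sets $K_\beta$.

**Lemma 5.3** *The space $L$ is locally compact and Hausdorff, each $K_\beta$ is compact and open, and each fibre has the usual topology of $\Delta$. Furthermore:*

*(a) $\operatorname{dens}C_0(L)=\aleph_1$;*

*(b) every finite signed Radon measure on $L$ is carried by countably many fibres;*

*(c) for $x\in C_0(L)$, $\beta<\omega_1$, and $\epsilon>0$, all sufficiently large $k$ satisfy*

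$$|x(\gamma,t)-x(\beta,t)\mathbf 1_{K_\beta}(\gamma,t)|<\epsilon,\quad\forall(\gamma,t)\in Z_\beta^k.\tag{5.4}$$

**Proof:** The topology refines $\tau_0$ and so is Hausdorff.

We show by induction on $\beta$ that each $(\gamma,t)\in K_\beta$ has a $\tau_0$-neighbourhood $O$ with $K_\gamma\cap O\subset K_\beta$. This is clear for $\gamma=\beta$. Otherwise the point lies in one of the sets $K_\alpha\cap R_\beta^m$ in (5.2), and we intersect the neighbourhood obtained for $\alpha$ with $R_\beta^m$. Consequently the sets $K_\gamma\cap O$ form a neighbourhood base at $(\gamma,t)$. In particular, the fibres have their usual topology.

Compactness of $K_\beta$ also follows by induction. Given an open cover of $K_\beta$, the description of neighbourhoods and the compactness of $\Delta$ show that finitely many members cover $K_\beta\cap Z_\beta^m$ for some $m$. The remainder $K_\beta\setminus Z_\beta^m$ is a finite union of sets $K_\alpha\cap R_\beta^{d(\alpha,\beta)}$, which are compact by the induction hypothesis.

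Thus $L$ has a base of $\aleph_1$ compact open sets, and $\operatorname{dens}C_0(L)\le\aleph_1$. The functions $\mathbf 1_{K_\beta}$ are at mutual distance $1$, which proves (a).

Every compact set is covered by finitely many $K_\beta$ and so meets only countably many fibres. Inner regularity gives (b).

The function inside the absolute value in (5.4) belongs to $C_0(L)$ and vanishes on the fibre over $\beta$. The set where its modulus is at least $\epsilon$ is compact. The closed sets $Z_\beta^k$ decrease to that fibre, so they eventually miss this compact set. This proves (c). □

**Proof of Theorem 5.1:** Let $K$ be the one-point compactification of $L$. The set $K_0$ is a clopen copy of $\Delta$, and $C(\Delta)$ is isomorphic to $C(\Delta)\oplus\mathbb R$. Hence $C(K)$ is isomorphic to $X=C_0(L)$, and we work in $X$ with the supremum norm.

Let $P_\gamma\in\mathcal P(X)$ be the set of evaluations at the points of the fibre over $\gamma$. We claim that

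$$\text{a bounded set }A\subset X\text{ detects }P_\gamma\text{ for at most countably many }\gamma.\tag{5.5}$$

The theorem follows from this claim. Given a sequence of equivalent norms, some $P_\gamma$ is detected by none of their unit balls. By Lemma 3.3, the cone $\Omega_{P_\gamma}$ of (3.3) has all the required properties.

Suppose that (5.5) fails. After scaling, $A\subset\mathbf B$. Then there are an uncountable set $\Gamma\subset\omega_1$, a cylinder $I\subset\Delta$, and $\epsilon>0$ with the following property. For each $\gamma\in\Gamma$ there are $x_\gamma\in A$ and a measure $\mu_\gamma\in\mathbf B^*$ such that

$$x\in A,\quad\langle\mu_\gamma,x\rangle\ge\langle\mu_\gamma,x_\gamma\rangle-6\epsilon\quad\Longrightarrow\quad x>\epsilon\ \text{ on }\{\gamma\}\times I.\tag{5.6}$$

Indeed, Definition 2.2 gives a cylinder and a rational $\epsilon$ for each detected $P_\gamma$, and there are only countably many such pairs.

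By Lemma 5.3(b), choose finite sets $S_\gamma\subset\omega_1$ with $\gamma\in S_\gamma$ and

$$|\mu_\gamma|\big(L\setminus(S_\gamma\times\Delta)\big)<\epsilon.\tag{5.7}$$

By the delta-system lemma we may shrink $\Gamma$, keeping it uncountable, so that

$$S_\gamma=S\cup\{\gamma_1<\dots<\gamma_n\}.$$

Here $S$ and $n$ are fixed, the tuples $(\gamma_i)$ are pairwise disjoint and disjoint from $S$, and $\gamma=\gamma_j$ for a fixed index $j$.

Since $C(\Delta)$ is separable, we may shrink $\Gamma$ again so that

$$|x_\beta(\xi,t)-x_\gamma(\xi,t)|<\epsilon,\qquad|x_\beta(\beta_i,t)-x_\gamma(\gamma_i,t)|<\epsilon\tag{5.8}$$

for all $\beta,\gamma\in\Gamma$, $\xi\in S$, $i\le n$, and $t\in\Delta$. Finally, we may assume that a single $k$ satisfies (5.4) for the function $x_\beta$ at the ordinal $\beta_i$, for all $\beta\in\Gamma$ and $i\le n$. We take $k$ so large that $I$ is determined by coordinates smaller than $k$.

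Lemma 5.2 now gives $\gamma\in\Gamma$, a sequence $\beta^l\in\Gamma$, and integers $m_i\ge k$ satisfying (5.1). Put

$$J_i^l=J\big(m_i,a_{\beta_i^l}(m_i)\big).$$

The measure $\mu_\gamma$ and the integers $m_i$ do not depend on $l$. The holes with first index $m_i$ are pairwise disjoint, and $a_{\beta_i^l}(m_i)\to\infty$. Therefore we can fix $l$ such that

$$\sum_{i=1}^n|\mu_\gamma|\big(\{\gamma_i\}\times J_i^l\big)<\epsilon.\tag{5.9}$$

Write $\beta=\beta^l$ and $J_i=J_i^l$. The fibre over $\gamma_i$ lies in $Z_{\beta_i}^k$, so (5.3) and (5.4) give

$$|x_\beta(\gamma_i,t)-x_\beta(\beta_i,t)|<\epsilon\quad\text{for }t\notin J_i,\tag{5.10}$$

$$|x_\beta(\gamma_i,t)|<\epsilon\quad\text{for }t\in J_i.\tag{5.11}$$

By (5.8) and (5.10), we have $|x_\beta-x_\gamma|<2\epsilon$ on $S\times\Delta$ and on each set $\{\gamma_i\}\times(\Delta\setminus J_i)$. By (5.7) and (5.9), the rest of $L$ has $|\mu_\gamma|$-measure less than $2\epsilon$, and there $|x_\beta-x_\gamma|\le2$. Hence

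$$|\langle\mu_\gamma,x_\beta-x_\gamma\rangle|\le6\epsilon.$$

By (5.6), $x_\beta>\epsilon$ on $\{\gamma\}\times I$. On the other hand, $J_j$ meets $I$ because $m_j\ge k$. For $t\in J_j\cap I$, inequality (5.11) gives $|x_\beta(\gamma,t)|<\epsilon$. This contradiction proves (5.5). □

Combining the two directions gives the independence result.

**Corollary 5.4** *If ZFC is consistent, it neither proves nor refutes that every $C(K)$ space of density $\aleph_1$ has an equivalent supporting norm. If ZFC is consistent with Martin's Maximum, the same is true of the statement for all Banach spaces of density $\aleph_1$.*

**Proof:** Both statements fail under the continuum hypothesis, by Theorem 5.1. By Proposition 2.5 and Corollary 4.2(1), the first holds under Martin's axiom with the negation of the continuum hypothesis, and the second holds under Martin's Maximum. The continuum hypothesis, and Martin's axiom with its negation, are each consistent relative to ZFC [13]. □

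Martin's Maximum is consistent relative to a supercompact cardinal [7]. By Theorem 3.4, Corollary 5.4 applies equally to the existence of a norm for which the optimality statement (d) holds.

**Remark 5.5** The holes are essential. Without them, (5.2) produces a product $T\times\Delta$ with $T$ locally compact and scattered. The space $C_0(T\times\Delta)$ is the closed span of countably many copies of the Asplund space $C_0(T)$, so it has an equivalent supporting norm by Corollary 4.2(3).

For the space of Theorem 5.1, the sum $C(K)\oplus\ell_2(\omega_1)$ has such a norm by Corollary 4.2(1). Thus, under $\mathfrak b=\aleph_1$, the property does not pass to complemented subspaces. We do not know whether ZFC alone gives a counterexample of some larger density.
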